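# Next-Token Training Provably Finds Paths for Unseen Source–Target Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALPINE paper of Wang et al. models planning as path-finding in a graph. Its theorem on learning dynamics gives the signs of the gradient entries of a simplified Transformer. It gives no guarantee on the paths that the trained model generates. We prove such a guarantee for the same model, loss and data protocol. On a random directed acyclic graph, and on any acyclic graph obtained from it by adding forward edges, gradient descent reaches any fixed test error in polynomially many steps and keeps it from then on. This includes source–target pairs that occur in no training sequence, even as a suffix. The guarantee holds for every near-minimizer of the training loss. In the limit of long training, it also holds when a polynomially small fraction of all pairs has been seen. We then show that some hypothesis on the data is needed. On a nine-node graph, the trained model fails on a pair for which the required adjacency and reachability have both been observed.

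## 1 Introduction

A language model that has read many plans should be able to plan for a task it has not read. Wang, Shen, Feng, Sun, Teng and Chen [16] proposed a setting, ALPINE, in which this can be studied mathematically. A Transformer reads paths in a hidden graph, each preceded by its source and target. It must then produce a path for a new pair.

Their Theorem 3 concerns a one-layer Transformer whose attention rests on the target. It says that the weights of unobserved edges and unobserved reachability relations never increase, while the gradient pushes an observed weight up once it is very negative. From this they argue that the model moves to a node that is an observed neighbor of the current node and has been observed to reach the target. Their experiments agree, but the following question was left without a proof.

> *Does next-token training produce a model that finds paths between pairs it has never seen?*

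Gradient signs cannot settle it. On a new pair, the model adds two rows of weights that were never added during training, and one large entry in either row can decide the output. The later analysis in [17] identifies the optimal predictions on seen pairs for unrestricted logits, and leaves the predictions on unseen pairs undetermined. Appendix A discusses related work.

**Our Contributions:** Theorem 1 turns the gradient formula of [16] into an error bound for seen pairs on every acyclic graph. Theorem 2, the main result, treats unseen pairs. Under the data protocol of [16], on any randomly perturbed acyclic graph, every approximately optimal weight setting solves almost all pairs. It does so using only observed adjacency and observed reachability, as [16] predicted. Corollary 3 gives polynomial training time at any fixed accuracy, and shows that $O(n^{2-c})$ sequences can suffice for a model with about $2n^2$ weights. To our knowledge, these are the first guarantees on unseen pairs in this setting. Finally, Theorem 4 shows that the prediction of [16] is false for general datasets, and gives a graph on which the model provably cannot concatenate edges.

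## 2 Preliminaries

The graph $G$ is a directed acyclic graph (DAG) on $[n]=\{1,\dots,n\}$ whose edges go from smaller to larger labels. Every node reaches itself. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm of all entries. A subscript $+$ denotes summation over that index.

### 2.1 Simplified Transformer and Loss Function

We use the model of [16, Section 3.2]. Its $n+1$ tokens are the nodes and an end-of-line symbol. The trainable weights are $W=(M,V)$, called $\mathbf W^M$ and $\mathbf W^V$ in [16]. At current node $i$ with target $j$, the next token is $k$ with probability $\pi_{ijk}=e^{-f_{ijk}}$, where

$$f_{ijk}=z_{ij}-M_{ik}-V_{jk}\ge 0,\qquad z_{ij}=\log\sum_k e^{M_{ik}+V_{jk}}. \tag{1}$$

Let $N_{ijk}$ count the training steps with current node $i$, target $j$ and next node $k$, and put $N=N_{+++}$. The loss is $\ell(W)=\sum N_{ijk}f_{ijk}$. As computed in [16],

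$$\frac{\partial\ell}{\partial M_{ik}}=\sum_j N_{ij+}\pi_{ijk}-N_{i+k},\qquad \frac{\partial\ell}{\partial V_{jk}}=\sum_i N_{ij+}\pi_{ijk}-N_{+jk}. \tag{2}$$

Gradient descent starts at $W_0=0$ and sets $W_{T+1}=W_T-\eta\nabla\ell(W_T)$, where $0<\eta\le 1/N$. Each $f_{ijk}$ is convex with a $1$-Lipschitz gradient. The standard estimates for smooth convex functions therefore give, for all $U$, $W$ and $T\ge1$,

$$\begin{gathered}\ell(W_T)\le \ell(U)+\frac{\|U\|^2}{2\eta T},\qquad \|\nabla\ell(W_T)\|^2\le\frac{2N\log(n+1)}{\eta T},\\ \|\nabla\ell(W)\|^2\le 2N\big(\ell(W)-\inf\ell\big).\end{gathered} \tag{3}$$

For the second estimate, note that $\ell(0)=N\log(n+1)$, that each step lowers the loss by at least $\frac\eta2\|\nabla\ell\|^2$, and that the gradient norm never increases.

### 2.2 Path-Planning Dataset and Test Error

A dataset is a collection of paths, each with its last node as target. The observed adjacency and reachability matrices are

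$$A^{\rm obs}_{ik}=\mathbf 1[N_{i+k}>0],\qquad R^{\rm obs}_{jk}=\mathbf 1[N_{+jk}>0].$$

A triple $(i,j,k)$ is *admissible* if $A^{\rm obs}_{ik}=R^{\rm obs}_{jk}=1$. A pair $(i,j)$ is *seen* if $N_{ij+}>0$.

On input $(s,t)$, the model starts at $s$ and samples next tokens until it produces $t$. Let $\mathrm{err}_W(s,t)$ be the probability that it fails to reach $t$ by admissible steps alone. Admissible steps follow edges, so this bounds the probability of an invalid path. The *test error* is the average of $\mathrm{err}_W$ over the test pairs.

In [16], a pair $(s,t)$ has *degree 0* if $R^{\rm obs}_{ts}=1$. It has *degree $h+1$* if it has no smaller degree and $(u,t)$ has degree $h$ for some out-neighbor $u$ of $s$. A test pair is seen exactly when it has degree 0.

**Data protocol.** Let $S_{ij}$ be the set of out-neighbors of $i$ that reach $j$. The protocol $\mathrm{Data}(G,q,m)$ of [16] is as follows.

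1. Every edge is a training pair. Every other reachable pair $s<t$ is independently a training pair with probability $q$, and a test pair otherwise.
2. Each training pair $(s,t)$ contributes $m$ independent random paths. From node $i$, such a path moves to a uniform element of $S_{it}$.
3. Each edge also contributes its one-edge path.

We write $\ell^\circ=\sum N_{ijk}\log|S_{ij}|$ for the loss of the rule in step 2.

**Graphs.** Let $H$ contain each pair $i<j$ independently with probability $p$. We call $G$ *$p$-perturbed* if $G\supseteq H$. The additional forward edges are arbitrary and may depend on $H$. The random-graph experiments of [16] use $G=H$, $p=0.1$, $q=0.5$ and $m=20$.

## 3 Learning Dynamics and Generalization

### 3.1 Seen Pairs

**Theorem 1.** *For every DAG, every dataset, every $W$ and every seen pair $(s,t)$,*

$$\mathrm{err}_W(s,t)\le n\sqrt{n+1}\,\|\nabla\ell(W)\|.$$

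*Proof.* Suppose that $(i,j)$ is seen and $(i,j,k)$ is inadmissible. Then one of the two derivatives in (2) has no negative term, and it is at least $\pi_{ijk}$. In particular,

$$\pi_{ijk}\le\|\nabla\ell(W)\|. \tag{4}$$

Different tokens $k$ use different gradient entries. By Cauchy–Schwarz, a step from a seen pair is thus inadmissible with probability at most $\sqrt{n+1}\,\|\nabla\ell(W)\|$.

After an admissible step to $k\ne j$, the pair $(k,j)$ is seen, because $k$ lies on a training path to $j$. A path has fewer than $n$ steps, so a union bound finishes the proof. ∎

By (3), gradient descent solves all seen pairs in polynomial time.

### 3.2 Unseen Pairs

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for large $n$. Let $n^{-c}\le\gamma\le 1/2$, $p,q\ge\gamma$ and $1\le m\le1/\gamma$, and put $\kappa=\gamma^{-C}$. Let $G$ be $p$-perturbed, and draw the data from $\mathrm{Data}(G,q,m)$. With probability $1-o(1)$, every $W$ that satisfies*

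$$\ell(W)\le\ell^\circ+n^2\qquad\text{and}\qquad\|\nabla\ell(W)\|\le n^{-\kappa} \tag{5}$$

*has $\mathrm{err}_W(s,t)\le 2/n$ for all but at most $\gamma n^2$ pairs $s<t$.*

*Condition (5) holds for every iterate $W_T$ with $\eta T\ge n^{2\kappa+5}$. It also holds for every $W$ with $\ell(W)\le\inf\ell+n^{-2\kappa-5}$.*

*Proof Sketch.* By Theorem 1, only the first step matters. Equation (1) gives

$$f_{stk}=f_{sjk}+f_{itk}-f_{ijk}+(z_{st}+z_{ij}-z_{sj}-z_{it}). \tag{6}$$

Suppose that $(s,t,k)$ is inadmissible and that $(s,j)$ and $(i,t)$ are seen. By (4), $f_{sjk}+f_{itk}$ is large. We need to choose $i$ and $j$ so that the other terms do not cancel it.

We first show that small loss and the inequality $f\ge0$ force $z_{ij}$ to be close to a sum $a_i+b_j$ on a dense set of seen pairs, and not far below that sum elsewhere. Averaging (6) then handles all but a small fraction of the tokens $k$.

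The remaining tokens cannot be ignored, since one wrong token is enough to spoil a pair. We show that the pairs spoiled by such a token lie in a set that can be described with $O_\gamma(n)$ bits. The union of these sets contains few of the sampled training pairs. A large set with such a short description cannot avoid a random sample, so the union is small. The full proof is in Appendix B. ∎

**Corollary 3.** *Let $G=H$.*

*(a) Fix $p,q\in(0,1)$, $m\ge1$ and $\varepsilon>0$. There is a constant $C'$ such that, with probability $1-o(1)$, the test error of $W_T$ is at most $\varepsilon$ for all $T$ with $\eta T\ge n^{C'}$. The expected number of unseen test pairs is $\Omega(n^2)$.*

*(b) Let $p=q=n^{-c}$ and $m=1$. In expectation, there are $O(n^{2-c})$ training sequences and $O(n^{2-c}\log n)$ seen pairs. With probability $1-o(1)$, the test error of $W_T$ is $O(n^{-c})$ for all sufficiently large $T$.*

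The proof is in Appendix C. Since $N\le n^4$, the choice $\eta=1/N$ makes the number of steps in (a) polynomial. Part (a) covers the values of $p$, $q$ and $m$ used in [16]. In part (b), almost every test pair is unseen.

## 4 Where Planning Fails

The discussion in [16] expects success on pairs of degree 1, since they have an admissible first step. It expects difficulty on pairs of degree 2. The first expectation is false in general, although the gradient-sign theorem holds for every dataset. The second can be proved for a suitable graph.

**Theorem 4.** *(a) There are a nine-node DAG, a dataset of six paths covering all its edges, and a pair $(s,t)$ of degree 1 with the following property. The node $s$ has only one out-neighbor, yet for every fixed $\eta\le1/N$, the model $W_T$ produces a valid path from $s$ to $t$ with probability $O(T^{-1/2}\log^2T)$.*

*(b) Let $G$ consist of $d$ paths $s\to u_h\to t_h$ that share only $s$, and draw the data from $\mathrm{Data}(G,q,m)$. If there are $d'\ge1$ test pairs, each has degree 2 and is solved by $W_T$ with probability at most $1/d'$, for every $T$.*

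In (a), training gives the target a preference between two of its predecessors. This preference grows faster than the weight of the only edge leaving $s$. The proof is in Appendix D.

## 5 Discussion and Future Work

On randomly perturbed DAGs, next-token training yields the planning rule proposed in [16] on almost all pairs. The training loss itself forces this behavior, so the conclusion applies to any optimizer that reaches (5).

**Scope:** We keep the architectural simplifications of [16], including the fixed attention. The exponent of the training time depends on the desired accuracy, and our time bound for Corollary 3(b) is not polynomial. The results are asymptotic and give no numerical guarantee for graphs with a few hundred nodes. Theorem 2 does not say that the model infers reachability by transitivity: every step it certifies uses an observed relation.

**Future Directions:** (a) Can one fixed polynomial number of steps give test error $o(1)$? (b) What is the largest exponent $c$ for which Corollary 3(b) holds? (c) Does the guarantee survive when the attention is trained as well?

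## Appendix A. Related Works

### A.1 Planning in a Hidden Graph

The model, the protocol, the observed matrices and the degree classification come from [16]. Theorem 1 is a short consequence of the gradient formula in that paper.

Theorem 3.1 of [17] allows arbitrary logits for each pair of current node and target. The optimum then equals the empirical distribution on seen pairs and is unconstrained on the others. The same paper obtains correct planning from Q-learning, assuming that every triple is explored persistently. Zhong et al. [18] extend the gradient-sign analysis to multi-token prediction, and Feng et al. [6] study when a planner should abort.

Ma and Sojoudi [11] prove that a two-layer Transformer learns depth-first search from curated traces and generalizes to new graphs. In their setting the graph is part of the prompt. Here it must be learned from sampled paths.

Theorem 4(b) is close in spirit to the failure of two-hop inference proved in [19]. Its graph is a path-star, as in [1].

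### A.2 Linear and Additive Predictors

The direction selected by gradient descent on linear models is studied in [14, 9, 15]. We do not use it, because Theorem 2 covers all near-minimizers.

Identity (6) is the usual way in which an additive model extrapolates to a new combination of factors. Extrapolation of additive models is studied in [4, 12]. The difficulty here is that a typical training pair shows only a few of its many valid successors, so its conditional distribution cannot be estimated from its own samples. In statistical terms, (1) is the log-linear model with no three-way interaction, fitted to a table consisting mostly of zeros; see [7].

### A.3 Techniques

The first three steps of Lemma 7 adapt the averaging proofs of coboundary expansion [10, 8, 5]. Lemma 5 counts sufficient statistics, as in the method of types [3]. Randomly perturbed graphs go back to [2].

## Appendix B. Proof of Theorem 2

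We write $x\lesssim y$ if $x\le ay$, and $x\preceq y$ if $x\le\gamma^{-a}y$, for an absolute constant $a$. These constants never depend on $c$ or $C$. Only finitely many occur, so we can take $c$ small enough that every such factor $\gamma^{-a}$ is at most $n^{1/100}$. The constant $C$ is chosen last. "With high probability" means with probability $1-n^{-\omega(1)}$, which permits polynomially large union bounds. The symbol $\operatorname{avg}$ denotes a uniform average, over all free indices unless an index is shown.

### B.1 Reaching Condition (5)

There are at most $(m+1)\binom n2$ sequences, so $N\le n^4$. Let $U$ be $6\log n$ times the pair of true adjacency and reachability matrices. Under $U$, tokens in $S_{ij}$ have logit $12\log n$, and all others have logit at most $6\log n$. Hence

$$\ell(U)\le\ell^\circ+N(n+1)n^{-6}\le\ell^\circ+1,\qquad\|U\|^2\le72n^2\log^2n.$$

The last two assertions of Theorem 2 now follow from (3).

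### B.2 The Loss on First Steps

Write $\ell=\ell_1+\ell_2$, where $\ell_1$ collects the first step of every sequence. Split $\ell^\circ=\ell_1^\circ+\ell_2^\circ$ in the same way.

**Lemma 5.** *With high probability, every $W$ with $\ell(W)\le\ell^\circ+n^2$ has $\ell_1(W)\preceq n^2\log n$.*

*Proof.* Condition on the graph, the training pairs and all first steps. A possible collection of continuations has probability $e^{-\ell_2^\circ}$. For fixed $W$, the model generates that collection with probability $e^{-\ell_2(W)}$. Therefore $\mathbb E\,e^{\ell_2^\circ-\ell_2(W)}\le1$.

By (1), the function $\ell_2(\cdot)$ is determined by the three two-index margins of the counts of later steps. These margins have at most $(n^4+1)^{3n^2}\le e^{13n^2\log n}$ possible values. For each value, fix a $W$ that comes within $1$ of the infimum of $\ell_2$. Markov's inequality and a union bound over these choices give, with high probability,

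$$\inf_W\ell_2(W)\ge\ell_2^\circ-14n^2\log n-1.$$

Subtract this from $\ell(W)\le\ell^\circ+n^2$, and use $\ell_1^\circ\le(m+1)n^2\log n$. ∎

### B.3 A Uniform Subsample of the Data

By Chernoff's bound, $H$ has the following property with high probability.

**(G)** For every interval $U$ of at least $\sqrt n$ nodes and every $h\le4$ distinct nodes outside $U$, the number of their common $H$-neighbors in $U$, ignoring direction, is $(1\pm n^{-1/10})p^h|U|$.

Fix such an $H$, and fix $G$. By (G), $k$ reaches $j>k$ whenever at least $\sqrt n$ nodes lie between them. Put

$$B=\lceil20/\gamma\rceil,\qquad\mu=\gamma^3/50,\qquad\beta=\frac{\gamma\mu^2}{10^4B},\qquad n_0=\lfloor\beta n\rfloor.$$

**Blocks.** Split $[n]$ into consecutive intervals $U_1,\dots,U_B$ whose sizes differ by at most one. For each $2\le r\le B-2$, there is a *main block* with parts

$$I=U_1\cup\dots\cup U_{r-1},\qquad K=U_r,\qquad J=U_{r+2}\cup\dots\cup U_B.$$

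There is also one *reference block*, with parts

$$I_0=[1,n_0],\qquad K_0=[n_0+1,n-2n_0],\qquad J_0=[n-n_0+1,n].$$

In every block, all parts have size $\succeq n$, and every node of the first two parts reaches every node of the third. Every main block has $I_0\subseteq I$ and $J_0\subseteq J$. All but at most $3n\lceil n/B\rceil\le\gamma n^2/4$ pairs $s<t$ lie in $I\times J$ for some main block.

**Marks.** Let $q_{ij}\in\{q,1\}$ be the probability that a reachable pair $(i,j)$ is a training pair. If it is one, let $k$ be the node after $i$ on its first random path. If $(i,k)\in H$, give $(i,j)$ the *mark* $k$ with probability $q|S_{ij}|/(q_{ij}n)$, using fresh randomness. Otherwise leave it unmarked.

The marks of different pairs are independent. In any block $(I,K,J)$,

$$\Pr[(i,j)\text{ has mark }k]=\frac qn\,\mathbf 1[(i,k)\in H]\qquad(i\in I,\ j\in J,\ k\in K).$$

Call $(i,j,k)$ a *marked triple* if this event occurs. For $x,y$ in different parts, let $X_{xy}$ count the marked triples of the block that contain both. Say that $x$ and $y$ are *linked*, written $x\sim y$, if $X_{xy}\ge1$. We write $\sim_0$ for links in the reference block. A linked pair in $I\times J$ is seen.

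Put $Z=pq|I||J||K|/n$, and define symmetric weights

$$w_{ij}=\frac{|I||J|}{Z}X_{ij},\qquad w_{ik}=\frac{|I||K|}{Z}X_{ik},\qquad w_{jk}=\frac{|J||K|}{Z}X_{jk}.$$

Every linked pair has weight at least $1$.

**Staircases.** A *thin staircase* is a set $\bigcup_{h=1}^gP_h\times Q_h\subseteq I\times J$, with $0\le g\le n$, such that

$$P_1\supseteq\dots\supseteq P_g,\qquad Q_1\subseteq\dots\subseteq Q_g,\qquad |P_h|,\ |Q_{g+1-h}|\le\frac{9n}{\mu h}.$$

**Lemma 6.** *With high probability, the following statements hold.*

*(P1) In every block, for every part $U$ and every set $S$ of at most four nodes from the other two parts, $\operatorname{avg}_{u\in U}\prod_{x\in S}w_{ux}=1+o(1)$, uniformly.*

*(P2) In every main block, for all $s\in I$, $t\in J$ and $k\in K_0$, each of the following sets has size $\succeq n$:*

$$\begin{aligned}K(s,t)&=\{u\in K:u\sim s,\ u\sim t\},\\ I(t,k)&=\{i\in I_0:i\sim t,\ i\sim_0k\},\\ J(s,k)&=\{j\in J_0:j\sim s,\ j\sim_0k\}.\end{aligned}$$

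*(P3) In every block, each rectangle $F=P\times Q\subseteq I\times J$ contains at least $\mu|F|-2n$ linked pairs. Each union $F$ of at most $10\beta n$ thin staircases contains at least $\mu|F|-610\beta n^2/\mu-n$ linked pairs.*

*Proof of (P1).* Fix $u$. Each $X_{ux}$ is a sum of at most $n$ indicators of triples, each with mean at most $1/n$. Triples with different pairs $(i,j)$ are marked independently. Distinct triples with the same pair are mutually exclusive. For $x\ne x'$, the sums $X_{ux}$ and $X_{ux'}$ have at most one triple in common, and at most $n$ pairs of their triples share $(i,j)$.

Expand both $\mathbb E\prod_xX_{ux}$ and $\prod_x\mathbb EX_{ux}$. The terms in which all pairs $(i,j)$ differ agree. Every other nonzero term of the first expansion repeats a triple. That triple has $O(1)$ choices, and each other distinct triple has at most $n$, so these terms total $O(1/n)$. The other terms of the second expansion total $O(n\cdot n^{-2})$. Thus

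$$\mathbb E\prod_xX_{ux}=\prod_x\mathbb EX_{ux}+O(1/n).$$

We have $\mathbb Ew_{ik}=\mathbf 1[(i,k)\in H]/p$. By (G), $\mathbb Ew_{ij}$ and $\mathbb Ew_{jk}$ are $1\pm n^{-1/10}$. Averaging over $u$ and using (G) again shows that the average in (P1) has mean $1+o(1)$.

For concentration, note that $\Pr[X_{ux}\ge h]\le1/h!$. Truncating every $X_{ux}$ at $\log n$ therefore changes nothing with high probability, and changes the means by $n^{-\omega(1)}$. The truncated sum $\sum_u\prod_xX_{ux}$ depends on at most $4n$ independent inputs, each affecting at most two terms. For $U=I$, the inputs are the rows of marks. For $U=J$, they are the columns. For $U=K$, they are the individual marks in the rows and columns indexed by $S$.

Each input changes the sum by at most $2\log^4n$. By the bounded differences inequality [13], the sum is within $n^{2/3}$ of its mean with high probability. After normalization, this error is $\preceq n^{-1/3}$.

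*Proof of (P2).* The same concentration argument applies to the three sizes, so it suffices to bound their means.

For $K(s,t)$, take any of the $\succeq n$ nodes $u\in K$ with $(s,u)\in H$. Consider the event that some $(s,j)$ with $j\in J\setminus\{t\}$ has mark $u$, and the event that some $(i,t)$ with $i\in I\setminus\{s\}$ has mark $u$.

For $I(t,k)$, take any of the $\succeq n$ nodes $i\in I_0$ with $(i,k)\in H$. Consider the event that $(i,t)$ has a mark in $K$, and the event that some $(i,j)$ with $j\in J_0\setminus\{t\}$ has mark $k$.

For $J(s,k)$, take any $j\in J_0$. Consider the event that $(s,j)$ has a mark in $K$, and the event that some $(i,j)$ with $i\in I_0\setminus\{s\}$ has mark $k$.

In each case the two events are independent, and by (G) each has probability $\succeq1$. Together they imply membership in the set.

*Proof of (P3).* Pairs in $I\times J$ are linked independently, each with probability at least $(1-o(1))pq/B\ge2\mu$. The number $Y$ of linked pairs in a fixed set $F$ thus satisfies $\mathbb Ee^{-Y}\le e^{-\mu|F|}$. Hence, for any fixed family $\mathcal F$, with probability at least $1-e^{-n}$ every $F\in\mathcal F$ has

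$$Y\ge\mu|F|-\log|\mathcal F|-n.$$

There are at most $2^n$ rectangles. It remains to show that there are at most $e^{61n/\mu}$ thin staircases.

Given $g$, the sets $P_h$ are determined by the function $\lambda(i)=|\{h:i\in P_h\}|$. It satisfies

$$\sum_i\log(1+\lambda(i))=\sum_h|P_h|\log(1+1/h)\le15n/\mu.$$

The sum of $\prod_i(1+\lambda(i))^{-2}$ over all functions $\lambda:I\to\{0,1,\dots\}$ is at most $2^n$. So there are at most $2^ne^{30n/\mu}$ choices for $\lambda$. The same bound applies to the sets $Q_h$. The total is at most $(n+1)4^ne^{60n/\mu}\le e^{61n/\mu}$. ∎

### B.4 The Normalizer Is Nearly Additive

For a block and any $W$, put

$$\bar f=\frac1Z\sum_{\text{marked }(i,j,k)}f_{ijk},\qquad\Phi=\operatorname{avg}\,w_{ij}w_{ik}w_{jk}f_{ijk}.$$

The first quantity involves only training steps. The second involves every triple of pairwise linked nodes.

**Lemma 7.** *Assume (P1). For every block and every $W$, there are numbers $a_i,b_j,e_{ik},e_{jk}$ such that, with $e_{ij}=z_{ij}-a_i-b_j$,*

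$$f_{ijk}=e_{ij}+e_{ik}+e_{jk}\quad\text{on }I\times J\times K,\qquad\text{and}\qquad\Phi+E\lesssim\bar f,$$

*where $E=\operatorname{avg}w_{ij}|e_{ij}|+\operatorname{avg}w_{ik}|e_{ik}|+\operatorname{avg}w_{jk}|e_{jk}|$.*

*Proof.* Each average in (P1) lies in $[1/2,3/2]$. We can therefore insert or average out one index, joined by weights to at most four distinct others, at the cost of a constant factor. The differences bounded below vanish when two indices from the same part coincide, so those terms may be dropped.

*Step 1: rectangles.* For every $k$,

$$D_{ii'jj'}:=z_{ij}-z_{i'j}-z_{ij'}+z_{i'j'}=f_{ijk}-f_{i'jk}-f_{ij'k}+f_{i'j'k}.$$

Bound $|D_{ii'jj'}|$ by the sum of the four values of $f$, and insert $k$ with weight $w_{ik}w_{i'k}w_{jk}w_{j'k}$. This gives

$$\operatorname{avg}\,w_{ij}w_{i'j}w_{ij'}w_{i'j'}|D_{ii'jj'}|\lesssim\Phi.$$

Indeed, in the term containing $f_{ijk}$ we average out $j'$ and then $i'$. The other three terms are symmetric.

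*Step 2: the numbers $a_i$ and $b_j$.* For $i\ne i'$, let $d_{ii'}$ be the weighted mean over $j'$ of $z_{ij'}-z_{i'j'}$, with weights $w_{ij'}w_{i'j'}$. Put $d_{ii}=0$, so that $d$ is antisymmetric. Let $\rho_{ii'j}=z_{ij}-z_{i'j}-d_{ii'}$. Step 1 gives

$$\operatorname{avg}\,w_{ij}w_{i'j}|\rho_{ii'j}|\lesssim\Phi. \tag{7}$$

For every $j$,

$$d_{ii'}+d_{i'i''}+d_{i''i}=-(\rho_{ii'j}+\rho_{i'i''j}+\rho_{i''ij}).$$

Insert $j$ with weight $w_{ij}w_{i'j}w_{i''j}$ and use (7). This gives $\operatorname{avg}|d_{ii'}+d_{i'i''}+d_{i''i}|\lesssim\Phi$.

Set $a_i=\operatorname{avg}_{i''}d_{ii''}$. Then $\operatorname{avg}|d_{ii'}-a_i+a_{i'}|\lesssim\Phi$. Together with (7), this yields

$$\operatorname{avg}\,w_{ij}w_{i'j}\big|(z_{ij}-a_i)-(z_{i'j}-a_{i'})\big|\lesssim\Phi.$$

Let $b_j$ be the weighted mean over $i'$ of $z_{i'j}-a_{i'}$, with weights $w_{i'j}$. Then $\operatorname{avg}w_{ij}|e_{ij}|\lesssim\Phi$.

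*Step 3: the other two terms.* Put $h_{ik}=a_i-M_{ik}$ and

$$g_{ijk}=f_{ijk}-e_{ij}=h_{ik}+b_j-V_{jk}.$$

By Step 2, $\operatorname{avg}w_{ij}w_{ik}w_{jk}|g_{ijk}|\lesssim\Phi$. We have $h_{ik}-h_{i'k}=g_{ijk}-g_{i'jk}$ for every $j$. Inserting $j$ with weight $w_{ij}w_{i'j}w_{jk}$ gives

$$\operatorname{avg}\,w_{ik}w_{i'k}|h_{ik}-h_{i'k}|\lesssim\Phi.$$

Let $\bar h_k$ be the weighted mean of $h_{i'k}$, with weights $w_{i'k}$. Define $e_{ik}=h_{ik}-\bar h_k$ and $e_{jk}=b_j-V_{jk}+\bar h_k$. Then $f_{ijk}=e_{ij}+e_{ik}+e_{jk}$ and $\operatorname{avg}w_{ik}|e_{ik}|\lesssim\Phi$.

Finally, use $|e_{jk}|\le f_{ijk}+|e_{ij}|+|e_{ik}|$ and insert $i$ with weight $w_{ij}w_{ik}$. We obtain $E\le C_0\Phi$ for an absolute constant $C_0$.

*Step 4: comparison with the training steps.* Substitute the decomposition of $f$ into $\Phi$. In each of the three terms, average out the index that does not occur in $e$. By (P1),

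$$\Phi\le\operatorname{avg}w_{ij}e_{ij}+\operatorname{avg}w_{ik}e_{ik}+\operatorname{avg}w_{jk}e_{jk}+o(1)E=\bar f+o(1)E.$$

The equality holds by the definition of the weights. The $o(1)$ does not depend on $W$. Since $E\le C_0\Phi$, we get $\Phi\le2\bar f$ for large $n$. ∎

### B.5 Counting the Spoiled Pairs

Assume the conclusions of Lemmas 5 and 6, and fix any $W$ satisfying (5). The rest of the argument is deterministic. Put $L=\kappa\log n$. By (4),

$$f_{ijk}\ge L\quad\text{if $(i,j)$ is seen and $(i,j,k)$ is inadmissible.} \tag{8}$$

Say that a token $k$ *spoils* $(s,t)$ if $(s,t,k)$ is inadmissible and $f_{stk}<2\log n$.

If no token spoils $(s,t)$, the first step is inadmissible with probability at most $(n+1)/n^2$. An admissible first step leads to $t$ or to a seen pair. Theorem 1 then gives $\mathrm{err}_W(s,t)\le2/n$, provided $\kappa\ge4$. So it suffices to show that at most $\gamma n^2$ pairs are spoiled.

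Distinct marked triples are first steps of distinct sequences. Lemma 5 therefore gives $\bar f\le\ell_1(W)/Z\preceq\log n$ in every block. By Lemma 7, we can choose $\Lambda$ with $\log n\le\Lambda\preceq\log n$ such that

- $\Phi\le\beta\Lambda$ in the reference block, and
- $E\le\gamma\Lambda/(8B)$ in every main block.

Call a token $k$ *regular* if $k\in K_0$ and, in the reference block,

$$\operatorname{avg}_{i,j}w_{ij}w_{ik}w_{jk}f_{ijk}\le\Lambda.$$

By Markov's inequality, at most $\beta n+3n_0+1\le5\beta n$ tokens are irregular. This count includes the end-of-line token.

Now fix a main block. The symbols $a,b,e,w,E$ refer to this block from here on. Put

$$\alpha_i=\operatorname{avg}_jw_{ij}|e_{ij}|+\operatorname{avg}_kw_{ik}|e_{ik}|,\qquad\alpha_j=\operatorname{avg}_iw_{ij}|e_{ij}|+\operatorname{avg}_kw_{jk}|e_{jk}|.$$

Call a node of $I\cup J$ *good* if its value of $\alpha$ is at most $\Lambda$. The averages of $\alpha$ over $I$ and over $J$ are at most $E$. So at most $\gamma n^2/(4B)$ pairs in $I\times J$ have an endpoint that is not good.

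Since $f\ge0$, we have $-e_{ij}\le|e_{iu}|+|e_{ju}|$ for every $u\in K$. Averaging over $u\in K(i,j)$ and using (P2) gives

$$-e_{ij}\preceq\alpha_i+\alpha_j\qquad\text{for all }(i,j)\in I\times J. \tag{9}$$

This bound holds whether or not $(i,j)$ is seen.

**Lemma 8.** *If $C$ is large enough, no regular token spoils a pair in $I\times J$ with good endpoints.*

*Proof.* Let $s$ and $t$ be good, $k$ regular, and $(s,t,k)$ inadmissible. Let $\Pi$ be the set of pairs $(i,j)\in I(t,k)\times J(s,k)$ with $i\sim_0j$. By (P2) and (P3), $|\Pi|\succeq n^2$.

For $(i,j)\in\Pi$, both $(s,j)$ and $(i,t)$ are seen. If $A^{\rm obs}_{sk}=0$, then $(s,j,k)$ is inadmissible. Otherwise $R^{\rm obs}_{tk}=0$, and $(i,t,k)$ is inadmissible. By (6) and (8),

$$L-f_{stk}\le f_{ijk}+|e_{sj}|+|e_{it}|-e_{st}-e_{ij}.$$

Sum this over $\Pi$, recalling that linked pairs have weight at least $1$. The terms $f_{ijk}$ total at most $n^2\Lambda$, because $k$ is regular and $i,j,k$ are pairwise linked in the reference block. The terms $|e_{sj}|$ and $|e_{it}|$ each total at most $n^2\Lambda$, because $s$ and $t$ are good. By (9), the last two terms total $\preceq n^2(\Lambda+E)$.

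Dividing by $|\Pi|$ gives $L-f_{stk}\preceq\log n$. As $L=\gamma^{-C}\log n$, a large enough $C$ gives $f_{stk}\ge2\log n$. ∎

**Lemma 9.** *If $C$ is large enough, the irregular tokens together spoil at most $\gamma n^2/(4B)$ pairs in $I\times J$ with good endpoints.*

*Proof.* In this proof, rows $i\in I$ and columns $j\in J$ range over good nodes only. By (9), we can choose $\Delta$ with $\Lambda\le\Delta\preceq\log n$ such that $e_{ij}-2\log n\ge-\Delta$ for all such pairs. Take $C$ large enough that $L>2\Delta$.

Fix an irregular token $k$. The pairs for which $k$ is inadmissible form a union of two rectangles: those with $A^{\rm obs}_{ik}=0$, and those with $R^{\rm obs}_{jk}=0$. Let $P\times Q$ be either rectangle, and put

$$x_i=\Big\lfloor\frac{M_{ik}-a_i}{\Delta}\Big\rfloor,\qquad y_j=\Big\lfloor\frac{V_{jk}-b_j}{\Delta}\Big\rfloor,\qquad F'=\{(i,j)\in P\times Q:x_i+y_j\ge-2\}.$$

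We have the identity

$$(M_{ik}-a_i)+(V_{jk}-b_j)=e_{ij}-f_{ijk}.$$

If $k$ spoils $(i,j)\in P\times Q$, the right side exceeds $-\Delta$, so $(i,j)\in F'$. If $(i,j)\in P\times Q$ is linked, the identity and (8) give

$$e_{ij}\ge L+(x_i+y_j)\Delta. \tag{10}$$

*The set $F'$ is a thin staircase.* It is the union, over integers $\theta$, of the rectangles

$$\{i\in P:x_i\ge\theta\}\times\{j\in Q:y_j\ge-2-\theta\}.$$

List the distinct nonempty ones that are maximal under inclusion as $P_h\times Q_h$, for $1\le h\le g$, in increasing order of $\theta$. By maximality, the sets $P_h$ strictly decrease and the sets $Q_h$ strictly increase. Hence $g\le n$, $|Q_h|\ge h$, and the integers $\min_{i\in P_h}x_i$ strictly increase.

Let $2h\le g$. On $P_{2h}\times Q_h$ we then have $x_i+y_j\ge h-2$. By (10), every linked pair in this rectangle has $e_{ij}\ge h\Delta$. In a good column, the sum of $|e_{ij}|$ over linked pairs is at most $n\Lambda\le n\Delta$. So each column of the rectangle contains at most $n/h$ linked pairs. By (P3),

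$$\mu|P_{2h}||Q_h|-2n\le|Q_h|\,n/h.$$

Since $|Q_h|\ge h$, this gives $|P_{2h}|\le3n/(\mu h)$. By monotonicity, $|P_h|\le9n/(\mu h)$ for all $h\ge2$, and the bound is trivial for $h=1$. Exchanging rows and columns and reversing the list gives $|Q_{g+1-h}|\le9n/(\mu h)$.

*The union is small.* Let $F$ be the union of the sets $F'$ over all irregular tokens and both rectangles. It is a union of at most $10\beta n$ thin staircases, and it contains every pair that we need to count.

By (10), each linked pair in $F$ has $e_{ij}\ge L-2\Delta$. The columns are good, so there are at most $n^2\Lambda/(L-2\Delta)$ such pairs. Now (P3) gives

$$|F|\le\frac{610\beta n^2}{\mu^2}+\frac n\mu+\frac{n^2\Lambda}{\mu(L-2\Delta)}.$$

The first term equals $0.061\,\gamma n^2/B$. The second is $o(\gamma n^2/B)$. The third is at most $0.1\,\gamma n^2/B$ for a large enough absolute constant $C$, because $\Lambda,\Delta\preceq\log n$. ∎

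Each main block therefore contains at most $\gamma n^2/(2B)$ spoiled pairs. There are fewer than $B$ main blocks, and at most $\gamma n^2/4$ pairs lie in none of them. So at most $3\gamma n^2/4$ pairs are spoiled, which proves Theorem 2. ∎

## Appendix C. Proof of Corollary 3

By (G), all but $O(n^{3/2})$ pairs $s<t$ are reachable. In both parts, there are therefore $\Theta(n^2)$ test pairs with high probability, and Theorem 2 bounds the test error by $O(\gamma)+2/n$. For (a), take $\gamma$ to be a sufficiently small constant. For (b), take $\gamma=n^{-c}$.

It remains to count seen pairs. Condition on a graph satisfying (G) and on the training pairs.

**(a)** Let $(s,t)$ be a test pair with $s\le pn/(32m)$ and $t\ge n/2$. With high probability there are $\Omega(n^2)$ such pairs. Every $i<s$ has at least $pn/16$ out-neighbors in $(n/4,3n/8]$, and they all reach $t$.

A random path to $t$ that starts before $s$ has exactly one step from a node $i<s$ to a node at least $s$. Given $i$, that step lands uniformly in $S_{it}\cap[s,n]$. So the path visits $s$ with probability at most $16/(pn)$. There are at most $ms$ such paths. Hence $(s,t)$ is seen with probability at most $1/2$.

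**(b)** The expected number of sequences is $O((p+q)n^2)=O(\gamma n^2)$. At most $\gamma n^2$ pairs $(i,t)$ have $0<t-i<\gamma n$.

Suppose that $d=t-i\ge\gamma n$. By (G), $|S_{it}|\le(1+o(1))pd$, and $S_{it}$ contains at least $(1-o(1))pd/4$ nodes of $[i+d/2,\,i+3d/4]$. So the next step at least halves $d$ with probability at least $1/5$. Each path thus takes $O(\log n)$ such distant steps in expectation. The expected number of seen pairs is $O(\gamma n^2\log n)$. ∎

## Appendix D. Proof of Theorem 4

We use the following observation in both parts. If a permutation of the coordinates of $W$ preserves $\ell$, then it fixes every iterate, because $W_0=0$.

**(a)** The dataset consists of the paths

$$x\,u_1\,t_1,\qquad x\,u_2\,t_2,\qquad y_1\,u_1\,t_2,\qquad y_2\,u_2\,t_1,\qquad s_1\,u_1,\qquad s_2\,u_2,$$

and $G$ is their union. There are ten tokens, and $N=10$. Consider the pair $(s_1,t_2)$. The only out-neighbor of $s_1$ is $u_1$, and $(s_1,t_2,u_1)$ is admissible. The pair is unseen, so it has degree 1.

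Let $U=(M,V)$, where $M$ is twice the adjacency matrix, $V_{t_hu_h}=V_{t_ht_h}=1$ for $h=1,2$, and all other entries of $V$ are zero. At each of the ten training steps, the correct logit exceeds every other logit by at least $1$. Applying (3) to $(\log T)U$ gives $\ell(W_T)=O(T^{-1}\log^2T)$.

Exchanging the subscripts 1 and 2 preserves the data, so $M_{xu_1}=M_{xu_2}$ at every iterate. Hence, at time $T$,

$$e^{V_{t_2u_1}-V_{t_2u_2}}=\frac{\pi_{xt_2u_1}}{\pi_{xt_2u_2}}\le e^{\ell(W_T)}-1=O(T^{-1}\log^2T). \tag{11}$$

Row $s_1$ of $M$ and row $u_1$ of $V$ are used only by the path $s_1u_1$. They remain equal, and their nine entries outside column $u_1$ share one value. Let $g_T=M_{s_1u_1}-M_{s_1u_2}$ at time $T$. By (2),

$$g_0=0,\qquad g_{T+1}=g_T+\frac{10\eta}{e^{2g_T}+9}\le g_T+e^{-2g_T}.$$

Since $e^{2v}\le1+7v$ on $[0,1]$, it follows that $e^{2g_T}\le1+7T$. With (11), this gives

$$\pi_{s_1t_2u_1}\le\frac{\pi_{s_1t_2u_1}}{\pi_{s_1t_2u_2}}=e^{g_T}\,e^{V_{t_2u_1}-V_{t_2u_2}}=O(T^{-1/2}\log^2T).$$

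Every valid path from $s_1$ begins with the step to $u_1$, which proves (a).

**(b)** Every test pair has the form $(s,t_h)$. For such a pair, the only training path with target $t_h$ is $u_ht_h$. So $(u_h,t_h)$ has degree 1, and $(s,t_h)$ has degree 2.

Let $(s,t_h)$ and $(s,t_{h'})$ be test pairs. The node $u_h$ occurs as a target or as a next node only in the triple $(s,u_h,u_h)$, which has count $m+1$. The same holds for $u_{h'}$. The loss is therefore preserved by simultaneously exchanging columns $u_h,u_{h'}$ in both matrices and rows $u_h,u_{h'}$ in $V$.

This exchange does not move row $s$ of $M$ or row $t_h$ of $V$. Hence $\pi_{st_hu_h}=\pi_{st_hu_{h'}}$ at every iterate. This holds for all $d'$ choices of $h'$, so the only valid first step has probability at most $1/d'$. ∎
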